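# Causal Estimation of User Reactivation and Other Nonlinear Metrics with Flywheel Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing features are built largely to bring dormant users back. Cheng, Li, Wang and Si (2026) estimate the launch effect of such a feature on the *number* of share-induced views. For the *reactivation rate*, the fraction of users who receive at least one such view, they give a heuristic and report that it is biased. In their Hawkes model with small edge strengths, we determine the minimax error exponent for every nonlinear metric of a user's view count with at most exponential growth. One inclusion–exclusion estimator, computed from attribution logs, attains all of these exponents. The exponent for reactivation depends on how strongly shares converge on receivers, and not on how much senders share. As the receiver-side in-flow grows, the optimal error passes from $n^{-1/2}$ to a slower power of $n$, and then to $\exp\{-(1+o(1))\sqrt{2\kappa\log n\log\log n}\}$ with an explicit $\kappa$. The lower bounds hold under homogeneous propagation, where engagement is estimable at rate $n^{-1/2}$, and they extend to every advance assignment of users to arms. We also construct confidence intervals for A/B tests in the root-$n$ regime, and show that letting the arm travel with the share restores the root-$n$ rate in every regime.

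## 1 Introduction

A platform that promotes sharing hopes to start a flywheel: a share wakes a dormant user, who shares in turn and wakes others. Ten more views by one person and a first view by each of ten people add the same engagement, but only the second grows the audience. A launch decision therefore needs the effect on the number of people reached.

Cheng, Li, Wang and Si [1] estimate the global treatment effect (GTE) on engagement from a user-level A/B test. Their tool is a flow-balance identity: each share-induced view has one sender and one receiver, so views can be counted on the sender's side. Reactivations cannot be counted this way. Whether a share reactivates its receiver depends on which other shares would reach her after the launch, and the experiment prevents some of them from happening. The reactivation estimator in [1, Section 6] inserts average engagement into a Poisson formula, and it can converge to the wrong sign (Section 3.2).

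We determine how accurately reactivation, and nonlinear metrics in general, can be measured. Let $\rho<1$ bound the expected number of views that one view produces. Let $\gamma\ge\rho$ bound the expected number of views that a user receives when each of her friends views once. Let $p$ be the share of users in the smaller arm, and put $\kappa=\log\rho/\log p$. The paper makes four contributions.

**1. A flow-balance identity for nonlinear metrics.** We write any metric as a signed count of groups of share chains that end at one receiver. This gives an unbiased estimator that needs neither homogeneous propagation nor knowledge of the network.

**2. Matching upper and lower bounds.** A metric of degree $D\in\{2,3,\dots,\infty\}$ is governed by the number $r=\rho^{1/D}\min(\gamma,1)^{1-1/D}$. A polynomial rate is attainable if and only if the metric is a polynomial or $\gamma<1$. For reactivation, the minimax root mean squared error is as follows.

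| In-flow | Minimax error |
|---|---|
| $\gamma<p$ | $\asymp n^{-1/2}$ |
| $p\le\gamma<1$ | $n^{-\log\gamma/\log(p\gamma)+o(1)}$ |
| $\gamma\ge1$ | $\exp\{-(1+o(1))\sqrt{2\kappa\log n\log\log n}\}$ |

The last regime occurs however small $\rho$ is, although every user receives a bounded expected number of views. Assuming homogeneous propagation, randomizing by clusters, or restricting to small feature changes does not make this rate polynomial.

**3. Inference in A/B tests.** For $r<p$ we prove asymptotic normality under arbitrary treatment effects and give a conservative standard error.

**4. A design that removes the barrier.** If each cascade keeps the arm of the user who started it, every metric is estimable at rate $n^{-1/2}$, for all $\rho<1$ and all $\gamma$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the estimator and the main theorems. Section 5 treats inference and Section 6 gives two extensions. The paper is theoretical, and the proofs are in Appendix A.

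## 2 Literature Review

**Experiments on Sharing Features.** The closest work is [1], whose model we use. It proves consistency for engagement under homogeneous propagation and a central limit theorem for A/A tests. Related corrections for additive sharing and messaging metrics appear in [2, 3]. Fatemi, Pouget-Abadie and Zheleva [4] spread assignments outward from known cascade seeds. The design in Section 6.1 has the same motivation, but attaches the arm to views rather than users.

**Minimax Theory under Interference.** Kandiros, Harshaw and Sävje [5] and Karwa and Airoldi [6] bound the minimax risk under neighborhood interference on a known graph. Cortez, Eichhorn and Yu [7] handle unknown networks when outcomes are low-degree polynomials in the assignment. In our setting neither the range nor the degree of the dependence on the assignment is bounded. Weighting along trajectories comes from off-policy evaluation [8]. Hu and Wager [9] show that truncating such weights is minimax optimal in partially observed decision processes. Our polynomial regime has a similar tradeoff between truncation bias and weight variance. The dependence on in-flow and degree, and the subpolynomial regime, arise because many trajectories meet at one receiver.

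**Unseen Species and Sampled Networks.** Without resharing, reactivation is a version of the problem of counting distinct classes [10, 11], whose minimax theory is developed in [12, 13]. Inverse-probability inclusion–exclusion was used to count graph components in [14, 15]. Our estimator carries that idea over to share chains, and our lower bound uses moment matching [16, 17]. Those problems have a single sampling rate, whereas a flywheel samples chains of length $\ell$ at rate $p^\ell$ for all $\ell$ at once. Our standard error is a jackknife justified by the Efron–Stein inequality, in the spirit of Park and Wager [18]. The normal limit uses Janson's cumulant method [19].

## 3 A Framework for Nonlinear Sharing Metrics

### 3.1 The Sharing Process

We use the cluster form [20] of the Hawkes model in [1]. There are $n$ users and any finite number of contents. Each user is in treatment ($T$), control ($C$) or holdout ($O$).

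User $i$ discovers content $k$ a $\mathrm{Poisson}(w_{ik})$ number of times. A view has origin $v=d$ if it is a discovery and $v=s$ if it is share-induced. When $i$ is in arm $a$, each of her views of $k$ with origin $v$ produces a $\mathrm{Poisson}(d^{v,a}_{ijk})$ number of share-induced views by each user $j\ne i$. All these draws are independent.

A discovery and its descendants form a *cascade*. Let $W_j$ be the number of share-induced views by $j$, and let $\mathbb E_a$ denote expectation when everyone is in arm $a$.

**Assumption 1 (Bounded flows).** There are constants $B>0$, $\rho\in(0,1)$ and $\gamma\in[\rho,\infty]$ such that:

1. $\sum_k w_{ik}\le B$ and $\mathbb E_aW_i\le B$ for all $i$ and $a\in\{T,C\}$;
2. $\sum_j d^{v,a}_{ijk}\le\rho$ for all $i,k,v,a$;
3. $\sum_i\max_k d^{s,a}_{ijk}\le\gamma$ for all $j$ and $a\in\{T,C\}$.

For the two experimental arms, Assumption 1 of [1] implies these conditions with $\rho=\gamma=\bar c$ and a larger $B$. The next condition formalizes the regime in which [1, Section 6] studies reactivation. Section 6.2 drops it.

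**Assumption 2 (Small edges).** All strengths satisfy $d^{v,a}_{ijk}\le\delta_n$, where $\delta_n\to0$ arbitrarily slowly.

Let $\mathcal M_n$ be the class of models satisfying both assumptions. Let $\mathcal M_n^{\rm hom}$ be the subclass with homogeneous propagation in the sense of [1], meaning that $\sum_jd^{s,a}_{ijk}$ does not depend on $(i,k)$. We prove upper bounds over $\mathcal M_n$ and lower bounds over $\mathcal M_n^{\rm hom}$.

### 3.2 Metrics and Their Global Treatment Effects

A *metric* is a fixed function $f:\{0,1,\dots\}\to\mathbb R$, not identically zero, with $f(0)=0$ and at most exponential growth. Its global treatment effect is
$$\mathrm{GTE}_f=\frac1n\sum_{j=1}^n\{\mathbb E_Tf(W_j)-\mathbb E_Cf(W_j)\}.$$
Define the forward differences
$$c_h=\sum_{w=0}^h(-1)^{h-w}\binom hw f(w),$$
and fix $F\ge1$ with $|c_h|\le F^h$ for all $h$. The *degree* of $f$ is $D=\sup\{h:c_h\neq0\}$. It is finite exactly when $f$ is a polynomial.

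Engagement, $f(w)=w$, has degree one. Reactivation, $f(w)=\mathbf 1\{w\ge1\}$, has $c_h=(-1)^{h+1}$ and infinite degree. Capped view counts and all other bounded metrics also have infinite degree.

The estimator in [1] targets $e^{-\lambda^C}-e^{-\lambda^T}$, where $\lambda^a$ is mean engagement in arm $a$. Suppose there is no resharing and the counts are asymptotically Poisson. Let control give every user mean $1$, and let treatment give half the users mean $2.2$ and the rest mean $0$. That target is then about $0.035$, while the effect on reactivation is $\tfrac12(1-e^{-2.2})-(1-e^{-1})\approx-0.188$.

## 4 A/B Tests, Estimators and Optimal Rates

### 4.1 Bernoulli Experiment

Arms $Z_i\in\{T,C,O\}$ are drawn independently, with fixed probabilities $\mathbb P(Z_i=a)=\pi_a>0$ for $a\in\{T,C\}$. Put $p=\min(\pi_T,\pi_C)$.

The log records every view and, for each share-induced view, its parent. This is more than the per-user totals used in [1]. Our lower bounds also allow the analyst to see all timestamps.

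### 4.2 Estimation

The *chain* of a share-induced view is the path leading to it from the discovery that started its cascade. A *bundle* is a nonempty set $A$ of share-induced views that all belong to one user. Define:

- $\sigma(A)$, the number of edges in the union of the chains of the views in $A$;
- $U(A)$, the set of users who send along those edges.

Thus $|U(A)|\le\sigma(A)$, and $U(A)$ contains the discoverer of every cascade that $A$ meets.

User $j$ has $\binom{W_j}h$ bundles of size $h$. Newton's formula $f(w)=\sum_{h\ge1}\binom whc_h$ therefore gives the nonlinear flow-balance identity
$$\sum_{j=1}^nf(W_j)=\sum_Ac_{|A|}.\tag{1}$$
The left side is organized by receivers. On the right side, whether a term appears is governed by its senders $U(A)$.

For a bundle in the experimental log, put
$$X_A=c_{|A|}\left\{\prod_{i\in U(A)}\frac{\mathbf 1\{Z_i=T\}}{\pi_T}-\prod_{i\in U(A)}\frac{\mathbf 1\{Z_i=C\}}{\pi_C}\right\}.$$
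For a truncation level $L\le\infty$, our estimator is
$$\widehat{\mathrm{GTE}}_L=\frac1n\sum_{A:\ \sigma(A)\le L}X_A.\tag{2}$$

**Proposition 1 (Unbiasedness).** For all sufficiently large $n$ and every model in $\mathcal M_n$, the effect $\mathrm{GTE}_f$ is finite and $\mathbb E\,\widehat{\mathrm{GTE}}_\infty=\mathrm{GTE}_f$.

For reactivation, suppose that the all-treated chains reaching a user have disjoint sender sets, of sizes $\ell_1,\ell_2,\dots$. Her contribution to the treatment part of $n\,\widehat{\mathrm{GTE}}_\infty$ is then $1-\prod_l(1-\pi_T^{-\ell_l})$. When every chain has length one, this is the Good–Toulmin formula [11].

### 4.3 Minimax Optimality of the Proposed Estimator

With $1/\infty=0$, define
$$\bar\gamma=\min(\gamma,1),\qquad r=\rho^{1/D}\,\bar\gamma^{\,1-1/D},\qquad \alpha(r,p)=\frac{\log(1/r)}{\log(1/(pr))}.$$
The number $r$ has a simple interpretation. Up to constants, the traffic arriving through chains of length $\ell$ is at most $\rho^\ell$ for the average user and at most $\bar\gamma^\ell$ for any user. Meetings of $D$ such chains therefore have average intensity of order at most $r^{D\ell}$. Each meeting may lie entirely in one arm with probability only $p^{D\ell}$.

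**Theorem 1 (Upper bounds).** Uniformly over $\mathcal M_n$, the root mean squared error of $\widehat{\mathrm{GTE}}_L$ satisfies the following bounds.

(a) If $r<p$ and $L=\infty$, it is $O(n^{-1/2})$.

(b) If $p\le r<1$ and $L=\lfloor\log n/\log(1/(pr))\rfloor$, it is at most $n^{-\alpha(r,p)+o(1)}$.

(c) If $r=1$ and $L=\lfloor\{\log n-(\log n)^{2/3}\}/\log(1/p)\rfloor$, it is at most
$$\exp\{-(1+o(1))\sqrt{2\kappa\log n\log\log n}\},\qquad\kappa=\log\rho/\log p.$$

The proof also shows that $L=\lfloor\log n/(2\log(1/p))\rfloor$ gives a consistent estimator in all three regimes. This choice requires no knowledge of $\rho$ or $\gamma$.

For the converse, define the minimax risk over all estimators,
$$\mathcal R_n=\inf_{\widehat G}\ \sup_{\mathcal M_n^{\rm hom}}\{\mathbb E(\widehat G-\mathrm{GTE}_f)^2\}^{1/2}.$$

**Theorem 2 (Lower bounds).** Let $D\ge2$ and $\delta_n=n^{-o(1)}$.

(a) $\mathcal R_n\ge cn^{-1/2}$ for some $c>0$ and all large $n$.

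(b) If $r\ge p$, then $\mathcal R_n\ge n^{-\alpha(r,p)-o(1)}$. In particular, $\mathcal R_n\ge n^{-o(1)}$ when $r=1$.

(c) If $\gamma\ge1$ and $f$ is reactivation, then
$$\mathcal R_n\ge\exp\{-(1+o(1))\sqrt{2\kappa\log n\log\log n}\}.$$

(d) Parts (a)–(c) hold with $p=1/2$ for every distribution of $(Z_1,\dots,Z_n)$ fixed before the experiment, even one chosen with knowledge of the social graph.

(e) Fix $\varepsilon\in(0,1]$ and restrict the class to features with $\sum_j|d^{v,T}_{ijk}-d^{v,C}_{ijk}|\le2\varepsilon$ for all $i,k,v$. Put $\bar p=1-\varepsilon(1-p)$. If $r>\bar p$, the minimax risk is at least $n^{-\alpha(r,\bar p)-o(1)}$. In particular, it is at least $n^{-o(1)}$ when $r=1$.

Together the theorems give the minimax exponent $\min\{1/2,\alpha(r,p)\}$ for every nonlinear metric, with or without homogeneity. Taking $D=\infty$ gives the table in Section 1. For $\gamma\ge1$ the exponent is $\min\{1/2,\kappa/(\kappa+D)\}$, which tends to zero as the degree grows. By part (d), a fair coin for each user attains the best worst-case exponent among advance assignments.

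Engagement behaves differently. Under homogeneity, the variance bounds in the proof of [1, Theorem 1] give an $O_p(n^{-1/2})$ error for every $\rho<1$. When $\gamma=\rho$, the hard instances behind part (b) satisfy both assumptions of that theorem. So for $\rho>p$, the root-$n$ accuracy of the flow-balance method extends to no nonlinear metric.

These are worst-case statements. The hard instances are dense funnels, and a particular sparse network may be easier.

## 5 Inference Procedure

Credit each bundle to all of its senders, and define
$$I_i=\sum_{A:\ i\in U(A)}X_A,\qquad \widehat{\mathrm{se}}=\frac1n\Big(\sum_{i=1}^nI_i^2\Big)^{1/2}.$$
Let $\mathrm{se}^2=\operatorname{Var}(\widehat{\mathrm{GTE}}_\infty)$.

**Theorem 3 (Asymptotic normality under A/B tests).** Suppose $r<p$. Along any sequence of models in $\mathcal M_n$ with $\liminf\sqrt n\,\mathrm{se}>0$,
$$\frac{\widehat{\mathrm{GTE}}_\infty-\mathrm{GTE}_f}{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat{\mathrm{se}}}{\mathrm{se}}\ge1-o_p(1),\qquad\widehat{\mathrm{se}}=O_p(n^{-1/2}).$$
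Wald intervals based on $\widehat{\mathrm{se}}$ thus have at least their nominal asymptotic coverage.

> **Algorithm 1: Estimation and inference for a nonlinear metric**
>
> 1. For each user and each arm $a\in\{T,C\}$, list her share-induced views whose chains have all senders in arm $a$.
> 2. For each nonempty subset $A$ of each list, compute $X_A$. Add it to a running total, and to $I_i$ for every $i\in U(A)$.
> 3. Return the total divided by $n$, together with $\widehat{\mathrm{se}}$.

By Lemma 2 below, the expected number of subsets visited is $O(n)$.

## 6 Extensions

### 6.1 Assignment That Travels with the Share

In the *origin design*, the $Z_i$ are drawn as before, but every view uses the arm of the user who started its cascade. A platform can do this by storing the arm in the shared link. A user may then see both versions of the feature. The design therefore presumes that her behavior at a view depends only on the version shown at that view.

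**Theorem 4 (Root-$n$ estimation in every regime).** Under the origin design, redefine $U(A)$ as the set of discoverers of the cascades that $A$ meets. For every metric, every $\rho<1$ and every $\gamma\le\infty$, the estimator $\widehat{\mathrm{GTE}}_\infty$ is unbiased for large $n$. Its root mean squared error is $O(n^{-1/2})$ uniformly over $\mathcal M_n$, and Theorem 3 holds without the condition $r<p$.

For reactivation with $\pi_T=\pi_C=1/2$, the estimator reduces to
$$\frac1n\sum_j\big\{(-1)^{N_j^C}-(-1)^{N_j^T}\big\}.$$
Here $N_j^a$ is the number of distinct arm-$a$ discoverers whose cascades give $j$ a share-induced view.

### 6.2 Arbitrary Edge Strengths

Return to the Bernoulli experiment and let $f$ be bounded. When edges are large, one cascade may reach a user many times, so we work with whole cascades.

A *cascade bundle* $A$ consists of a user $j$ and a nonempty set of cascades, each containing a share-induced view by $j$. Let $|A|$ be the number of these cascades, $\sigma(A)$ their total number of views, and $U(A)$ the set of all their viewers. In (2), replace $c_{|A|}$ by
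$$c_A=\sum_{A'\subseteq A}(-1)^{|A|-|A'|}f(W_j(A')),$$
where $W_j(A')$ counts the share-induced views by $j$ in the cascades of $A'$.

**Theorem 5 (No restriction on edges).** Under Assumption 1 alone, this estimator satisfies Proposition 1 and Theorems 1 and 3, with $\rho$ and $r$ replaced by
$$\rho^*=\rho e^{1-\rho},\qquad r^*=\bar\gamma\,e^{\rho(1-\bar\gamma)/\bar\gamma}.$$

Here $\rho^*<1$ always, and $r^*<1$ exactly when $\gamma<1$. Reactivation is thus estimable at a polynomial rate under Assumption 1 of [1], with no further condition.

By Theorem 2, the transition at $\gamma=1$ remains sharp in this larger class. Beyond it, the minimax error for reactivation is $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$. We do not know whether $\rho^*$ and $r^*$ are optimal when edges are large.

## References

1. W. Cheng, Y. Li, Y. Wang and N. Si. Causal estimation of share-induced engagement with flywheel effects. KDD 2026; arXiv:2607.10820.
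2. O. Jeunen. A simple model to estimate sharing effects in social networks. arXiv:2409.12203.
3. G. Saint-Jacques et al. A method for measuring network effects of one-to-one communication features in online A/B tests. arXiv:1903.08766.
4. Z. Fatemi, J. Pouget-Abadie and E. Zheleva. Cascade-based randomization for inferring causal effects under diffusion interference. arXiv:2405.12340.
5. V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.
6. V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
7. M. Cortez, M. Eichhorn and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.
8. D. Precup, R. S. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.
9. Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
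10. L. A. Goodman. On the estimation of the number of classes in a population. *Ann. Math. Statist.*, 1949.
11. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
12. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
13. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
14. O. Frank. Estimation of the number of connected components in a graph by using a sampled subgraph. *Scand. J. Statist.*, 1978.
15. J. M. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. arXiv:1801.04339.
16. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
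17. S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
18. B. Park and S. Wager. Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.
19. S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.*, 1988.
20. A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
21. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
22. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

Constants $c,C$ may depend on $B,\rho,\gamma,p,f$ and on fixed auxiliary parameters, but not on $n$ or the model. All bounds are for sufficiently large $n$. We use three standard facts.

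**(F1)** For a Poisson process and a function $H\ge0$ of its points, $\mathbb E\prod(1+H)=\exp(\mathbb E\sum H)$. The expected sum of $\prod H$ over all $J$-element sets of points is $(\mathbb E\sum H)^J/J!$ [21, Chapters 3–4].

**(F2)** Let $S$ be a square-integrable function of independent variables $\xi_1,\dots,\xi_n$, and let $S_i$ be any function of $(\xi_l)_{l\ne i}$. Then $\operatorname{Var}S\le\sum_i\mathbb E(S-S_i)^2$ [22, Theorem 3.1].

**(F3)** Let $\Phi$ be the generating function of the size of a Galton–Watson tree with $\mathrm{Poisson}(\rho)$ offspring. For $1\le u\le1/\rho^*$, the value $\Phi(u)$ is the solution $x\in[1,1/\rho]$ of $xe^{-\rho(x-1)}=u$. This size stochastically dominates the size of the subtree rooted at any view.

### A.1 Counting Bundles

In this subsection everyone is in one arm $a\in\{T,C\}$, so the cascades form a Poisson process. Let $\lambda_{j\ell}$ be the expected number of views by $j$ whose chain has length $\ell\ge1$. The three parts of Assumption 1 give
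$$\sum_\ell\lambda_{j\ell}\le B,\qquad\frac1n\sum_j\lambda_{j\ell}\le B\rho^\ell,\qquad\lambda_{j\ell}\le B\gamma^{\ell-1}.\tag{3}$$
The last bound follows from $\lambda_{j,\ell+1}\le\sum_i\lambda_{i\ell}\max_kd^{s,a}_{ijk}$.

Fix $t\ge1$. Let $J(A)$ be the number of cascades that $A$ meets, and put
$$\Psi_j(s)=\mathbb E_a\sum_{A\text{ a bundle of }j,\ J(A)=1}t^{|A|}s^{\sigma(A)}.$$

**Lemma 1.** For fixed $s\in[1,1/\rho)$ and all $j$, we have $\Psi_j(s)\le4t\sum_\ell\lambda_{j\ell}s^\ell$.

*Proof.* Fix $j$ and a content $k$. Put $e_{il}=s\,d^{s,a}_{ilk}$ and $\beta=s\rho<1$.

For a view $x$, let $H_x$ be the sum of $t^{|A|}s^{\sigma_x(A)}$ over nonempty sets $A$ of strict descendants of $x$ that belong to $j$. Here $\sigma_x(A)$ counts the edges on the paths from $x$ to $A$. Splitting $A$ among the children $x'$ of $x$ gives
$$1+H_x=\prod_{x'}\Big[1+s\big\{(1+t\mathbf 1\{x'\text{ belongs to }j\})(1+H_{x'})-1\big\}\Big].$$
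Let $h_i=\mathbb EH_x$ for a share-induced view $x$ by $i$. By (F1),
$$1+h_i=\exp\Big\{\sum_le_{il}h_l+te_{ij}(1+h_j)\Big\}.\tag{4}$$

Let $m_i$ be the expected sum of $s^{\operatorname{dist}(x,x')}$ over the strict descendants $x'$ of such a view that belong to $j$. Then
$$m_i=\sum_le_{il}m_l+e_{ij},\qquad m_i\le\bar m:=s\delta_n/(1-\beta).$$
Define the increasing concave functions
$$\phi(m)=\frac{4tm}{1+4t\beta m/(1-\beta)},\qquad\chi(m)=\beta\phi(m/\beta)=\frac{4tm}{1+4tm/(1-\beta)}.$$
They satisfy $\chi<1$ and $e^\chi-1\le\chi/(1-\chi)=\phi$. Since $\delta_n\to0$, for large $n$ we also have $\phi\le1$ and $\chi'\ge2t$ on $[0,\bar m]$.

Suppose that $h_l\le\phi(m_l)$ for all $l$ on the right side of (4). Since $\sum_le_{il}\le\beta$ and $\phi(0)=0$, Jensen's inequality bounds the exponent in (4) by
$$\chi(m_i-e_{ij})+2te_{ij}\le\chi(m_i).$$
The left side of (4) then satisfies $h_i\le\phi(m_i)$.

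Induct on the number of generations retained, starting from $h\equiv0$, and apply monotone convergence. This gives $h_i\le\phi(m_i)\le4tm_i$. The same step, with $d^{d,a}$ in the first generation, applies to a discovery. Summing over discoveries proves the lemma. ∎

Call $(s,u)$ *admissible* if $1\le u\le s<1/\rho$ and either $u=1$ or $u<1/\bar\gamma$. For such a pair, Lemma 1 and (3) give
$$\frac1n\sum_j\Psi_j(s)\le C,\qquad\max_j\Psi_j(u)\le C.\tag{5}$$

**Lemma 2.** Let $(s,u)$ be admissible and put $y_J=s^{1/J}u^{1-1/J}$. There is a constant $C$ such that, for all $J\ge1$,
$$\frac1n\mathbb E_a\sum_{A:\ J(A)=J}t^{|A|}y_J^{\sigma(A)}\le\frac{C^J}{J!}.\tag{6}$$
Consequently, if $y=1$ or $1\le y<1/r$, then
$$\frac1n\mathbb E_a\sum_{A:\ |A|\le D}t^{|A|}y^{\sigma(A)}\le C.\tag{7}$$

*Proof.* Both $|A|$ and $\sigma(A)$ are additive over cascades. By (F1), user $j$ contributes $\Psi_j(y_J)^J/J!$ to the expectation in (6). Hölder's inequality gives $\Psi_j(y_J)^J\le\Psi_j(s)\Psi_j(u)^{J-1}$, so (6) follows from (5).

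For (7), the definition of $r$ lets us choose an admissible pair with $y_J\ge y$ for all $J\le D$. Since $J(A)\le|A|$, it remains to sum (6) over $J\le D$. ∎

**Lemma 3.** Let $M_i=\sum_{A:\,i\in U(A)}F^{|A|}$. For every fixed $\nu\ge1$, we have $\mathbb E_a\sum_iM_i^\nu\le Cn$.

*Proof.* Let $Q_j$ be the number of views by $j$, including discoveries. For fixed $x\ge2$, (F1) and Lemma 1 with $t=x-1$ give
$$\mathbb E_ax^{W_j}=e^{\Psi_j(1)}\le e^{4(x-1)B}.$$
The number of discoveries by $j$ is Poisson with mean at most $B$. By Cauchy–Schwarz, $\max_j\mathbb E_ax^{Q_j}\le C$ for every fixed $x\ge1$.

For a cascade $\Gamma$, write $|\Gamma|$ for its number of views, and $i\in\Gamma$ if $i$ has a view in it. If $i\in U(A)$ for a bundle $A$ of $j$, then some cascade contains both $i$ and $j$. Hence, with $x=1+F$,
$$M_i\le\sum_{\Gamma\ni i}\sum_{j\in\Gamma}x^{Q_j}.$$
At most $Q_i$ cascades contain $i$, so
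$$M_i^\nu\le Q_i^{\nu-1}\sum_{\Gamma\ni i}|\Gamma|^{\nu-1}\sum_{j\in\Gamma}x^{\nu Q_j}.$$
Using $Q_i^{\nu-1}x^{\nu Q_j}\le(x^{2\nu Q_i}+x^{2\nu Q_j})/2$, we obtain
$$\sum_iM_i^\nu\le\sum_\Gamma\sum_{j\in\Gamma}|\Gamma|^\nu x^{2\nu Q_j}\le\sum_\Gamma|\Gamma|^{2\nu+1}+\sum_jQ_jx^{4\nu Q_j}.$$
Both sums have expectation $O(n)$, the first by (F3). ∎

### A.2 Proofs of Proposition 1 and Theorem 1

We first couple the experiment with the two global regimes. This identifies the bias and writes the estimator as a function of independent user-level variables. Lemmas 2 and 3 then bound the bias and the variance.

*Proof of Proposition 1.* Generate independent forests $\mathcal F^T$ and $\mathcal F^C$ under global treatment and global control, independently of $Z$. Build an experimental log from them as follows.

- A user in arm $a\in\{T,C\}$ takes her discoveries from $\mathcal F^a$.
- The children of a view are copied from $\mathcal F^a$ whenever that view and all its ancestors belong to users in arm $a$.
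- All remaining views are generated with fresh randomness.

By the branching property, this log has the correct law. Its bundles with all senders in arm $a$ are exactly the bundles of $\mathcal F^a$ with all senders in arm $a$. Thus $n\,\widehat{\mathrm{GTE}}_L=S^T-S^C$, where
$$S^a=\sum_{A\text{ in }\mathcal F^a:\ \sigma(A)\le L}c_{|A|}\prod_{i\in U(A)}\frac{\mathbf 1\{Z_i=a\}}{\pi_a}.\tag{8}$$
Given the forests, each product has mean one. By (7) with $t=F$ and $y=1$, the sums are absolutely integrable. Taking $L=\infty$ and applying (1) finishes the proof. ∎

Let $\mathcal B$ be a family of bundles defined by a restriction on $\sigma(A)$ or $|U(A)|$. Put
$$S_{\mathcal B}=\sum_{A\in\mathcal B}X_A,\qquad I_{i,\mathcal B}=\sum_{A\in\mathcal B:\ i\in U(A)}X_A,\qquad x_A=|c_{|A|}|\,p^{-|U(A)|/2}.$$

**Lemma 4.** For fixed $\eta>0$,
$$\operatorname{Var}S_{\mathcal B}\le\mathbb E\sum_iI_{i,\mathcal B}^2\le Cn\max_{a\in\{T,C\}}\Big\{\frac1n\mathbb E_a\sum_{A\in\mathcal B}|U(A)|\,x_A^{2+2\eta}\Big\}^{1/(1+\eta)}.$$

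*Proof.* Let $\xi_i$ consist of $Z_i$ and the cascades discovered by $i$ in both forests. These variables are independent. In representation (8), the terms with $U(A)=U$ depend only on $(\xi_i)_{i\in U}$, because $U(A)$ contains the relevant discoverers. So $S_{\mathcal B}-I_{i,\mathcal B}$ does not depend on $\xi_i$, and (F2) gives the first inequality.

For the second, it suffices to bound the part of $I_{i,\mathcal B}$ coming from one arm $a$. Given $\mathcal F^a$, the product of the inverse-probability weights of $A$ and $A'$ has mean
$$\pi_a^{-|U(A)\cap U(A')|}\le p^{-(|U(A)|+|U(A')|)/2}.$$
The conditional second moment of that part is therefore at most
$$\Big(\sum_{A\in\mathcal B:\ i\in U(A)}x_A\Big)^2\le M_i\sum_{A\in\mathcal B:\ i\in U(A)}x_A^2.$$
Sum over $i$, and apply Hölder's inequality jointly to the expectation and the sum over pairs $(i,A)$. With $\nu=(1+\eta)/\eta$, the result is at most
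$$\Big(\mathbb E_a\sum_iM_i^{\nu+1}\Big)^{1/\nu}\Big(\mathbb E_a\sum_{A\in\mathcal B}|U(A)|\,x_A^{2+2\eta}\Big)^{1/(1+\eta)}.$$
Lemma 3 now gives the bound. The calculation also holds with each term replaced by its absolute value. Hence $S_{\mathcal B}$ is square-integrable whenever the bound is finite, as (F2) requires. ∎

*Proof of Theorem 1.* If $r<p$, choose $\eta>0$ and $y$ with $p^{-1-\eta}<y<1/r$. Then (7) with $t=F^{2+2\eta}$ gives
$$\mathbb E_a\sum_A|U(A)|^2x_A^{2+2\eta}\le Cn.\tag{9}$$
Part (a) follows from Lemma 4 and Proposition 1.

Now let $L<\infty$, and let $y$ be as in (7). By (1), (7), (8) and Lemma 4,
$$|\mathrm{bias}|\le Cy^{-L},\qquad\operatorname{Var}\widehat{\mathrm{GTE}}_L\le\frac{CL}n\max\big\{1,(py^{1/(1+\eta)})^{-L}\big\}.\tag{10}$$
In part (b), $(pr)^{-L}\asymp n$, so both $r^{2L}$ and $(r/p)^L/n$ have order $n^{-2\alpha(r,p)}$. Since $y<1/r$ and $\eta>0$ are arbitrary, (10) proves (b).

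In part (c), taking $y=1$ in (10) bounds the variance by $CL\exp\{-(\log n)^{2/3}\}$, which is negligible. For the bias, (6) with $u=1$ and $1<s<1/\rho$ gives
$$|\mathrm{bias}|\le2\sum_{J\ge1}\frac{C^J}{J!}s^{-L/J}.$$
Fix $\epsilon\in(0,1/4)$. The terms with $J\le L^{1/2-\epsilon}$ sum to at most $e^Cs^{-L^{1/2+\epsilon}}$, which is also negligible. For larger $J$ and large $L$,
$$C^J/J!\le(eC/J)^J\le2^{-J}L^{-(1/2-2\epsilon)J}.$$
By the arithmetic–geometric mean inequality,
$$(\tfrac12-2\epsilon)J\log L+\frac{L\log s}J\ge\sqrt{(2-8\epsilon)L\log L\,\log s}.$$
These terms therefore sum to at most $\exp\{-\sqrt{(2-8\epsilon)L\log L\log s}\}$. Finally, $L\log L\sim\log n\log\log n/\log(1/p)$. Letting $\epsilon\downarrow0$ and $s\uparrow1/\rho$ proves (c). ∎

### A.3 Proof of Theorem 2

We build a funnel whose last layer receives much less traffic in the experiment than after the launch. The last layer consists of triples of users, and the only unknown is how each triple divides its traffic. Two priors on this division give different effects, but are indistinguishable unless some triple receives $h$ views.

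All instances use one common distribution of discovery times and one of response lags, so timestamps add no information. We write
$$\varphi(x)=\mathbb Ef(\mathrm{Poisson}(x))=\sum_{l\ge1}c_lx^l/l!,$$
which is a nonconstant entire function.

**Step 0: the parametric bound.** Take one content, $w_{i1}=B$ and no resharing. Let $d^{d,T}_{ij1}=\vartheta/(n-1)$ for $i\ne j$, and hold the other arms fixed. Then $\mathbb E_Tf(W_j)=\mathbb E\varphi(\vartheta\bar N)$, where $\bar N$ is the average discovery count of the other users. Its derivative in $\vartheta$ converges locally uniformly to $B\varphi'(B\vartheta)$.

Choose $\vartheta\in(0,\rho)$ at which this limit is nonzero. The effects at $\vartheta$ and $\vartheta+n^{-1/2}$ differ by at least $cn^{-1/2}$. Under any assignment, the Kullback–Leibler divergence between the two logs is at most $B/\vartheta$. Le Cam's two-point bound proves (a) for every design. It also proves (b) when $r=p$.

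**Step 1: the funnel.** Fix $q\in(0,\rho)$, $\varepsilon\in(0,1]$ and an integer $h\ge2$. Parts (b)–(d) use $\varepsilon=1$, and part (d) uses $p=1/2$. Put
$$\bar p=1-\varepsilon(1-p),\qquad r_h=q^{1/h}\bar\gamma^{1-1/h},\qquad\ell=\Big\lceil\frac{\log n}{h\log(1/(\bar pr_h))}\Big\rceil.$$
Since $h\log(1/(\bar pr_h))\ge\log(1/q)+2\log(1/\bar p)$, we have
$$nq^\ell\ge n^c\tag{11}$$
with $c>0$ independent of $h$.

Let $n_0=\lfloor\zeta n\rfloor$ for a small constant $\zeta\le1/4$. Let $n_{t+1}$ be the least multiple of three that is at least $qn_t/\bar\gamma$. The accumulated rounding error is at most $3/(1-q/\bar\gamma)$, so (11) gives
$$n_0(q/\bar\gamma)^t\le n_t\le2n_0(q/\bar\gamma)^t,\qquad0\le t\le\ell.$$
Choose disjoint layers $V_0,\dots,V_{\ell-1}$ with $|V_t|=n_t$, and two further disjoint sets $R_T,R_C$ of size $n_\ell$. The remaining users form a pool $P$. Take $\zeta$ so small that $qn/(|P|-1)\le\rho$.

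Split $R_T$ and $R_C$ into triples. Triple $\tau$ has a parameter $\theta_\tau\in[0,1]$, and its members have weights $u_j$ equal to
$$\theta_\tau,\qquad(1-\theta_\tau)/2,\qquad(1-\theta_\tau)/2.$$

There are two contents, named $T$ and $C$. Each user in $V_0$ discovers each content with mean $b$, where $b\le1/(2F)$ is a small constant. Nobody else makes discoveries. The strengths for content $a$ do not depend on origin and are as follows.

- A user of $V_t$ in arm $a$, with $t<\ell-1$, has strength $q/n_{t+1}$ to each user of $V_{t+1}$.
- A user of $V_{\ell-1}$ in arm $a$ has strength $qu_j/n_\ell$ to each $j\in R_a$.
- For senders in any other arm, these strengths are multiplied by $1-\varepsilon$.
- All other strengths to users outside $P$ are zero.
- Every user, in every arm, spreads the unused part of a total strength $q$ evenly over the pool users other than herself.

Every row sum is $q$, so propagation is homogeneous. In-flows are at most $\bar\gamma$ outside the pool and at most $\rho$ inside it. Expected view counts are at most $Cb$, which is at most $B$ for small $b$. By (11), all strengths are $O(n^{-c})$, hence at most $\delta_n$. The model therefore lies in $\mathcal M_n^{\rm hom}$, and it meets the restriction in (e). We reveal everything to the analyst except the $\theta_\tau$.

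**Step 2: one outlet receives little traffic.** Let $Y_a$ count the views of content $a$ in $V_{\ell-1}$, giving weight $1-\varepsilon$ to views by users outside arm $a$. Put
$$\Lambda_a=qY_a/n_\ell,\qquad\lambda=bn_0q^\ell/n_\ell\in[b\bar\gamma^\ell/2,\ b\bar\gamma^\ell].$$
Given $\Lambda_a$, each $j\in R_a$ has $W_j\sim\mathrm{Poisson}(u_j\Lambda_a)$, independently over $j$. If $x_t^a$ is the fraction of $V_t$ in arm $a$, then
$$\mathbb E[\Lambda_a\mid Z]=\lambda\Pi_a,\qquad\Pi_a=\prod_{t<\ell}(1-\varepsilon+\varepsilon x_t^a).$$

In a Bernoulli experiment, choose $a$ with $\pi_a=p$. Then $\mathbb E\Pi_a=\bar p^\ell$. For an arbitrary design, $x_t^T+x_t^C\le1$ implies $\Pi_T\Pi_C\le(1-\varepsilon/2)^{2\ell}=\bar p^{2\ell}$. We can then choose $a$ with $\mathbb P(\Pi_a\le\bar p^\ell)\ge1/2$.

Fix this $a$ and write $\Lambda=\Lambda_a$. In either case, Markov's inequality gives $\mathbb P(\Lambda\le2\lambda\bar p^\ell)\ge1/4$. On that event, the conditional probability that some triple of $R_a$ receives at least $h$ views is at most
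$$n_\ell\Lambda^h\le\tfrac12n(q/\bar\gamma)^\ell(\bar\gamma\bar p)^{h\ell}=\tfrac12n(\bar pr_h)^{h\ell}\le\tfrac12.$$
So with probability at least $1/8$, every triple of $R_a$ receives fewer than $h$ views.

**Step 3: two priors.** Let $\mathsf P_+$ and $\mathsf P_-$ be the positive and negative parts of
$$2^{1-h}\sum_{i=0}^h(-1)^{h-i}\binom hi\,\mathrm{Dirac}(i/h).$$
They are probability measures on $[0,1]$, and they agree on polynomials of degree less than $h$. Draw the parameters of $R_a$ independently from $\mathsf P_+$, or independently from $\mathsf P_-$. Set the parameters of the other outlet to $1/3$.

Coarsen the log by recording, for each view in $R_a$, only its triple. The total strength into a triple does not depend on $\theta$, and its members have identical outgoing strengths in every arm. Hence the joint law of $Z$ and the coarse log does not depend on $\theta$.

Given $Z$, the coarse log and $\theta$, the views in a triple choose among its members independently with probabilities $u_j$. The probability of any labeling of $N$ views is a polynomial in $\theta_\tau$ of degree at most $N$. On the event at the end of Step 2, the conditional laws of the full log under the two priors thus coincide. The total variation distance between the two mixtures is therefore at most $7/8$.

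**Step 4: from testing to estimation.** The laws of the counts outside $R_a$ do not depend on $\theta$. Writing $a'$ for the other experimental arm, we have
$$\mathrm{GTE}_f=\text{const}\pm\frac1n\sum_{\tau\subset R_a}G(\theta_\tau),\qquad G(\theta)=(\mathbb E_a-\mathbb E_{a'})\big[\varphi(\theta\Lambda)+2\varphi((1-\theta)\Lambda/2)\big].$$

To control $G$, note that under global arm $a$, the count $Y_a$ is generation $\ell-1$ of a $\mathrm{Poisson}(q)$ branching process with $\mathrm{Poisson}(bn_0)$ roots. Hence
$$\mathbb E_a(1+z_0)^{Y_a}=\exp(bn_0z_{\ell-1}),\qquad z_{t+1}=e^{qz_t}-1.$$
For small $z_0>0$, the $z_t$ decay geometrically, and $z_{t+1}\le qz_te^{z_t}$ then gives $z_t\le2z_0q^t$. Take $z_0=\exp(1/\mathbb E_aY_a)-1$, which tends to zero by (11). This yields $\mathbb E_ae^{\Lambda/\lambda}\le e^4$.

The law of $\Lambda$ under $a'$ is stochastically dominated by that of $(1-\varepsilon)\Lambda$ under $a$. Since $\mathbb E_a\Lambda=\lambda$, we obtain for every $l\ge1$
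$$\varepsilon\lambda^l\le\mu_l:=\mathbb E_a\Lambda^l-\mathbb E_{a'}\Lambda^l\le e^4\,l!\,\lambda^l.\tag{12}$$
Because $F\lambda\le1/2$, the series
$$G(\theta)=\sum_{l\ge1}\frac{c_l\mu_l}{l!}\Big\{\theta^l+2\Big(\frac{1-\theta}2\Big)^l\Big\}\tag{13}$$
converges absolutely, and $|G|\le C$.

Under either prior, $\mathrm{GTE}_f$ thus has standard deviation $O(n^{-1/2})$. The two prior means differ by
$$\Delta=\frac{n_\ell}{3n}\Big|\int G\,d(\mathsf P_+-\mathsf P_-)\Big|.$$
Suppose that $\sqrt n\,\Delta\to\infty$. Then $\mathrm{GTE}_f$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$. Given any estimator, consider the test that picks the nearer prior mean. By Step 3, its two error probabilities sum to at least $1/8$. Under one of the priors, the estimator therefore errs by at least $\Delta/4$ with probability at least $1/16-o(1)$. Hence
$$\mathcal R_n\ge c\Delta.\tag{14}$$

**Step 5: fixed $h$.** Suppose that $c_h\ne0$, and integrate (13) against $\mathsf P_+-\mathsf P_-$.

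The terms with $l<h$ vanish. For $l=h$, the polynomial in braces has leading coefficient $1+2(-1/2)^h\ge3/4$, and
$$\int\theta^h\,d(\mathsf P_+-\mathsf P_-)=2^{1-h}h!/h^h.$$
By (12), this term has absolute value at least $\varepsilon|c_h|\{\lambda/(2h)\}^h$. The polynomials in braces take values in $[0,1]$, so the later terms total at most $2e^4(F\lambda)^{h+1}$.

Choose $b$ small enough that the $h$th term is at least twice this remainder. Then
$$\Delta\ge c(q/\bar\gamma)^\ell\bar\gamma^{h\ell}=c\,r_h^{h\ell}\ge c'n^{-\alpha(r_h,\bar p)}.$$
If $r_h>\bar p$, then $\alpha(r_h,\bar p)<1/2$ and (14) applies.

When $D<\infty$, take $h=D$ and let $q\uparrow\rho$. When $D=\infty$, take arbitrarily large fixed $h$ with $c_h\neq0$. In both cases $r_h$ approaches $r$. This proves (b), its version in (d), and (e).

**Step 6: growing $h$.** Let $\bar\gamma=1$, $\varepsilon=1$ and $\varphi(x)=1-e^{-x}$, with $b$ fixed as in Step 1. Now $\Lambda=0$ under $a'$, and $b/2\le\lambda\le b$. For even $h$, the binomial theorem gives
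$$\Big|\int G\,d(\mathsf P_+-\mathsf P_-)\Big|=2^{1-h}\,\mathbb E_a\big[(1-e^{-\Lambda/h})^h+2(1-e^{-\Lambda/(2h)})^h\big].$$
By (12), for large $h$,
$$\mathbb E_a(1-e^{-\Lambda/h})\ge\frac\lambda h-\frac{e^4\lambda^2}{h^2}\ge\frac\lambda{2h}.$$
Jensen's inequality then gives $\Delta\ge cq^\ell\{b/(8h)\}^h$.

Put $\kappa_q=\log q/\log p$. Since $\ell\le1+\log n/(h\log(1/p))$,
$$\log(1/\Delta)\le\frac{\kappa_q\log n}h+h\log h+O(h).$$
Choose even $h\sim\sqrt{2\kappa_q\log n/\log\log n}$. The right side becomes $(1+o(1))\sqrt{2\kappa_q\log n\log\log n}$. The constants in Steps 1–4 do not depend on $h$, so (14) applies. Letting $q\uparrow\rho$ proves (c) and completes (d). ∎

### A.4 Proof of Theorem 3

We discard bundles with many senders and bound the cumulants of what remains. Let $S=n\,\widehat{\mathrm{GTE}}_\infty$ and $V=\sum_iI_i^2$. Let $S_K$, $I_{i,K}$ and $V_K$ be the versions that use only bundles with $|U(A)|\le K$.

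By (9) and Lemma 4, $\operatorname{Var}S\le\mathbb EV\le Cn$, and
$$\operatorname{Var}(S-S_K)\le\mathbb E\sum_i(I_i-I_{i,K})^2\le CnK^{-1/(1+\eta)}.\tag{15}$$

Fix $K$. Write $S_K=\sum_{1\le|U|\le K}Y_U$, where $Y_U$ collects the terms with $U(A)=U$ and depends only on $(\xi_i)_{i\in U}$. Let $H=\max_i\sum_{U\ni i}|Y_U|$. Then $H\le p^{-K}\max_i(M_i^T+M_i^C)$, where $M_i^a$ is computed in $\mathcal F^a$. Lemma 3, applied with arbitrarily large exponents, gives $\mathbb EH^\nu\le n^{o(1)}$ for every fixed $\nu$.

We claim that the $\nu$th cumulant satisfies
$$|\operatorname{cum}_\nu(S_K)|\le Cn\,\mathbb EH^\nu.\tag{16}$$
The joint cumulant of $Y_{U_1},\dots,Y_{U_\nu}$ vanishes unless the intersection graph of $U_1,\dots,U_\nu$ is connected. By the moment–cumulant formula, it is a fixed linear combination, over partitions of $\{1,\dots,\nu\}$, of expected products. In each product, different blocks use independent copies of the array $(Y_U)$.

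Let $\bar H$ be the largest value of $H$ among these copies. Fix a spanning tree of the intersection graph, take absolute values, and sum out its leaves one at a time. Each leaf contributes at most $K\bar H$, and the last set contributes at most $n\bar H$. The numbers of trees and partitions depend only on $\nu$, and $\mathbb E\bar H^\nu\le\nu\,\mathbb EH^\nu$. This proves (16).

By (16), all cumulants of $S_K/\sqrt n$ of order at least three tend to zero. For large $K$, (15) and the nondegeneracy condition keep $\operatorname{Var}(S_K)/n$ away from zero. The method of moments shows that the standardized $S_K$ is asymptotically normal. Letting $K\to\infty$ in (15) transfers this limit to $S$.

Next,
$$V_K=\sum_{U,U'}|U\cap U'|\,Y_UY_{U'}.$$
Grouping terms by $U\cup U'$ gives a sum of the same form as $S_K$, with sets of size at most $2K$ and with $H$ replaced by at most $2KH^2$. Thus (16) with $\nu=2$ gives $\operatorname{Var}V_K\le n^{1+o(1)}$. By (15) and Cauchy–Schwarz, $\limsup_n\mathbb E|V-V_K|/n\to0$ as $K\to\infty$. Therefore
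$$V=\mathbb EV+o_p(n)\ge\operatorname{Var}S-o_p(n).$$
Since $\widehat{\mathrm{se}}^2=V/n^2$ and $\mathbb EV\le Cn$, the remaining claims follow. ∎

### A.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Couple the experiment by copying from $\mathcal F^a$ every whole cascade whose discoverer is in arm $a$. Then (8) holds with the new $U(A)$, which gives unbiasedness.

The new $U(A)$ is contained in the old one and still contains the discoverers, so Lemmas 3 and 4 remain valid. Moreover $|U(A)|\le|A|$, so $|U(A)|^2x_A^{2+2\eta}\le t^{|A|}$ for a constant $t$. Hence (7) with $y=1$ gives (9), whatever the value of $r$. The proofs of Theorem 1(a) and Theorem 3 use $r<p$ only through (9). ∎

*Proof of Theorem 5.* Möbius inversion gives (1) with coefficients $c_A$. Also $|c_A|\le2^{|A|}\|f\|_\infty\le F^{|A|}$ for a suitable $F$. In the coupling of Proposition 1, a cascade whose viewers are all in arm $a$ is copied whole from $\mathcal F^a$, so (8) holds.

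In Lemma 3, let $Q_j$ be the number of cascades containing $j$. It is Poisson with mean at most $2B$, so its exponential moments are bounded without Assumption 2. The rest of the proofs of Lemmas 3 and 4 is unchanged.

It remains to prove (5). We now have $J(A)=|A|$ and
$$\Psi_j(s)=t\,\mathbb E_a\sum_\Gamma s^{|\Gamma|},$$
where the sum runs over cascades containing a share-induced view by $j$. For $1\le s<1/\rho^*$, (F3) gives
$$\frac1n\sum_j\Psi_j(s)\le tBs\,\Phi'(s)<\infty.$$
We also have $\Psi_j(1)\le tB$.

Suppose that $\gamma<1$ and $1\le u<1/r^*$. Then (F3) gives $\Phi(u)<1/\gamma$. Distinguish a view by $j$ whose chain has length $\ell$. By the Mecke formula [21, Chapter 4], each of the $\ell+1$ views on the chain has an independent, ordinary Poisson family of further children. Therefore, by (3),
$$\Psi_j(u)\le t\sum_\ell\lambda_{j\ell}\Phi(u)^{\ell+1}\le tB\sum_\ell\gamma^{\ell-1}\Phi(u)^{\ell+1}\le C.$$

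So (5) holds with $(\rho,\bar\gamma)$ replaced by $(\rho^*,r^*)$ in the definition of admissibility. Here $\rho^*\le r^*$, because $x\mapsto xe^{-\rho(x-1)}$ increases on $[1,1/\rho]$. Lemma 2 with $D=\infty$, Proposition 1, and Theorems 1 and 3 now follow by the same proofs. ∎
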